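# Bounded-Spin Steering of a Spin-Rolling Sphere on an Assigned Path: Sharp Lower Bounds on the Reorientation Angle and on the Length of Non-Resonant Periodic Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much control over orientation remains when a sphere rolls along an assigned plane path and its spin per unit length is at most $a$. First, we prove that on every path of length $L$, some admissible spin changes the final orientation by an angle of at least $\min\{aL/2,\pi\}$. Next, we consider periodic paths whose rolling rotation over one period has infinite order. On such a path, the length needed to make every orientation attainable is at least $(2\pi-o(1))/a$ as $a\to0$. Finally, we construct periodic paths, arbitrarily close to a straight line, which show that both constants $1/2$ and $2\pi$ are optimal. The straight line itself needs asymptotically $8.55/a$. For the remaining periodic paths and for arbitrary paths, we prove the length bound with the smaller constants $1.84\pi$ and $1.30\pi$.

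**Keywords:** spin-rolling, sphere on plane, Darboux frame, controllability, mean width, underactuated system

## 1. Introduction

Spherical robots and rolling fingertips often have to follow a given track and arrive with a given orientation. In pure rolling, the track determines the final orientation. Spin about the contact normal changes the orientation without moving the sphere off the track. It is therefore natural to ask what a limited spin can achieve, and which tracks make the best use of it.

Montana's equations [1] describe spin-rolling with five states and three inputs. Tafrishi, Svinin and Yamamoto [2] rewrote them through a Darboux frame and a virtual surface as a model with five input parameters, which they call fully-actuated. In their Proposition 1, the plane path is assigned and three arc-length-based inputs steer the three angular states. A planner for straight paths was later built on this model [3]. However, these studies do not bound the spin, and so they do not determine how far the independent control of position and orientation can be taken. Beschastnyi [4] studied optimal spin-rolling, but with a free plane path.

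On a straight path, bounded spin gives a single-input system on $SO(3)$ with constant drift. Its time-optimal motions were studied in [5] and, as spherical Dubins paths, in [6]. Diameters of $SO(3)$ are known for the standard sub-Riemannian metric [7] and for axisymmetric Riemannian metrics [8]. Products of arcs and caps of unit quaternions were studied in [9], and volumes of products of small sets in [10]. However, a general path produces a continuously changing spin axis, and its averaged velocity set need not be an ellipsoid. To our knowledge, sharp bounds over classes of paths have not been obtained.

In this paper, we have two aims. The first is to find the reorientation that is guaranteed on every path. For the linearized system, the answer $aL/2$ is the classical fact that a unit vector has mean absolute projection $1/2$. We prove that this bound holds for the nonlinear system with no error term, up to a half-turn (Theorem 1).

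The second aim is to find the least length on which all orientations are attainable. A body that can turn about any axis at rate $a$ needs length $\pi/a$. We prove that, as $a\to0$, every non-resonant periodic path needs at least twice this length (Theorem 2). Arbitrarily small periodic perturbations of a straight line come arbitrarily close to the bound (Theorem 3). Thus, within this class and for small $a$, the straight path of [2, 3] can be improved by the factor $4/(\sqrt3\pi)\approx0.735$ and no further.

The rest of the paper is arranged as follows. Section 2 reduces the kinematics to a single-input model. Section 3 proves the bounds and constructs the extremal paths. Section 4 concludes, and the appendices contain the supporting estimates.

## 2. Kinematic Model on an Assigned Path

In this section, we first separate the effect of spin from that of rolling. Then, we describe the averaged model of a periodic path.

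Let a sphere of radius $R_o$ roll without sliding along a piecewise $C^1$ plane path $\mathbf P(s)$. Here $s$ is arc length, $t=\mathbf P'$, and $e_3$ is the normal of the plane. The orientation $Q(s)\in SO(3)$ satisfies

$$
Q'=\Big[\frac{e_3\times t}{R_o}+\alpha e_3\Big]_\times Q,\qquad Q(0)=I, \tag{1}
$$

where $[v]_\times x=v\times x$. The spin $\alpha(s)$ is *admissible* if it is measurable and $|\alpha|\le a$.

**Remark 1.** The five inputs of [2] act only through the three angular velocities in Montana's equations. Two of those equations are $\dot u_s=R_o\omega^o_y$ and $\dot v_s=-R_o\omega^o_x$. Hence, an assigned path fixes both rolling components per unit length, and only the spin is free. Our bounds therefore apply to that parametrization, and to any other, whenever the resulting spin is admissible.

Let $Q_0$ solve (1) with $\alpha=0$, and put $c(s)=Q_0(s)^Te_3$. This unit vector moves with speed $1/R_o$. The relative orientation $G=Q_0^TQ$ satisfies $G'=\alpha[c]_\times G$. Identifying vectors with pure quaternions, we lift this equation to the unit quaternions $S^3$:

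$$
q'=\tfrac12\,\alpha(s)\,c(s)\,q,\qquad q(0)=1. \tag{2}
$$

Distance in $SO(3)$ is the rotation angle. On $S^3$, we write $d$ for twice the spherical distance (see Appendix A).

**Definition 1.** For an interval $J$, the reachable set $K(J)$ consists of the endpoints of (2) under admissible spins, starting from $1$ at the left end of $J$. The *steering length* $L^*(a)$ is the infimum of those $L$ for which $K([0,L])$ projects onto $SO(3)$.

The sets $K(J)$ are compact and connected. They increase with $J$, since zero spin is admissible.

**Definition 2.** A path is *periodic* if $t(s+L_0)=t(s)$ for some $L_0>0$. It is *non-resonant* if $M=Q_0(L_0)$ has infinite order for some period $L_0$.

**Remark 2.** A periodic path with displacement $D\ne0$ per period is non-resonant for all but countably many radii. Indeed, the real part of the quaternion of $M$ is analytic in $1/R_o$ and equals $1-|D|^2/(8R_o^2)+O(R_o^{-3})$. It is therefore nonconstant, whereas rotations of finite order give only countably many real parts.

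For a periodic path, $c(s+L_0)=M^Tc(s)$. As shown in Appendix B, the limit

$$
h(x)=\lim_{N\to\infty}\frac1N\int_0^N|c(s)\cdot x|\,ds
$$

exists. It is the support function of a compact convex set $Z=-Z$, which is invariant under $M$. On a non-resonant path, $Z$ is therefore invariant under all rotations about the axis of $M$.

For a compact convex set $W\subset\mathbb R^3$, let $w(W)$ be the mean of its support function over $S^2$, that is, half its mean width. Since $|c\cdot x|$ has mean $1/2$ over $x\in S^2$, every periodic path satisfies

$$
w(Z)=\tfrac12. \tag{3}
$$

The *averaged model* is $q'=\frac12vq$, $q(0)=1$, with measurable $v\in Z$. We denote its reachable set at time $T$ by $\mathcal K(T)$.

**Proposition 1.** *For every periodic path, the limit $\Lambda=\lim_{a\to0}aL^*(a)$ exists and is finite. It is the least $T$ for which $\mathcal K(T)$ projects onto $SO(3)$.*

The proof, in Appendix B, uses standard averaging (see, for example, [11]) and a degree argument.

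**Example 2.1.** A straight line is non-resonant, since its period is arbitrary. The curve $c$ is a great circle with some normal $n$, so $h(x)=\frac2\pi|x\times n|$ and $Z$ is a disc of radius $2/\pi$. For angular velocities in a unit disc, the diameter of $SO(3)$ is $\sqrt3\pi$ [7]. Hence,

$$
\Lambda_{\rm line}=\frac{\sqrt3\,\pi^2}{2}\approx8.55 .
$$

## 3. Controllability Limits of the Bounded-Spin Model

We begin with a bound that holds for every path, radius and spin limit.

**Theorem 1.** *On any path of length $L$, the attainable final orientations are not contained in any ball of $SO(3)$ of radius less than $\min\{aL/2,\pi\}$. In particular, some admissible spin gives a final orientation at an angle of at least $\min\{aL/2,\pi\}$ from $Q_0(L)$.*

To prove this, we need a quantity that grows at a guaranteed rate, whatever the spin axis. For a nonempty compact set $X$ in an open hemisphere of $S^3$, let $C(X)$ be its spherical convex hull, and define

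$$
X^\circ=\{y\in S^3:\langle x,y\rangle>0\ \text{for all }x\in X\},\qquad
\Phi(X)=\operatorname{vol}C(X)-\operatorname{vol}X^\circ .
$$

Volumes and arc lengths here are those of the unit sphere $S^3$. The volume of the polar set $X^\circ$ gives a known spherical analogue of mean width [12]. Our argument uses the difference of the two volumes.

The functional $\Phi$ is monotone under inclusion. A cap of spherical radius $\varrho<\pi/2$ has volume $\pi(2\varrho-\sin2\varrho)$, and its polar has radius $\pi/2-\varrho$. Therefore,

$$
\Phi(\text{cap of radius }\varrho)=4\pi\varrho-\pi^2 . \tag{4}
$$

**Proposition 2.** *Let $c$ be a unit vector and $A_\theta=\{e^{\tau c}:|\tau|\le\theta\}$. If $X$ is nonempty and compact and $A_\theta X$ lies in an open hemisphere, then*

$$
\Phi(A_\theta X)\ge\Phi(X)+2\pi\theta .
$$

*Proof.* Consider the Hopf circles $F_x=\{e^{\tau c}x:\tau\in\mathbb R\}$. For a unit vector $b\perp c$, the quaternions $x,cx,bx,cbx$ are orthonormal. Thus, the great circle orthogonal to $F_x$ is again a Hopf circle, $F_x^\perp=F_{bx}$. Left multiplication preserves volume, so Fubini's theorem gives

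$$
\Phi(X)=\frac1{2\pi}\int_{S^3}\Big(\operatorname{len}(C(X)\cap F_x)-\operatorname{len}(X^\circ\cap F_x^\perp)\Big)dx. \tag{5}
$$

Since $\operatorname{vol}S^3=2\pi^2$, it suffices to show that replacing $X$ by $A_\theta X$ increases the integrand by at least $2\theta$.

Fix $F=F_x$. For any nonempty compact $Y$ in an open hemisphere,

$$
C(Y)\cap F=\emptyset\quad\Longleftrightarrow\quad Y^\circ\cap F^\perp\ne\emptyset. \tag{6}
$$

Indeed, the left side says that the Euclidean convex hull of $Y$ misses the plane of $F$. Equivalently, its projection onto the plane of $F^\perp$ misses the origin. By strict separation, this is the right side.

The set $X^\circ\cap F^\perp$ is an open arc of some length $\lambda\le\pi$, where $\lambda=0$ if it is empty. We have $y\in(A_\tau X)^\circ$ exactly when $A_\tau y\subset X^\circ$. Hence, $(A_\tau X)^\circ\cap F^\perp$ is this arc shortened by $\tau$ at each end, and it is empty for $\tau\ge\lambda/2$.

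If $\theta\le\lambda/2$, the second length in (5) drops by $2\theta$, and the first does not decrease.

If $\theta>\lambda/2$, the second length drops by $\lambda$. By (6), the closed arc $E=C(A_{\lambda/2}X)\cap F$ is nonempty, and it contains $C(X)\cap F$. Left multiplication commutes with taking convex hulls, so

$$
C(A_\theta X)\cap F\supset A_{\theta-\lambda/2}\,E .
$$

The right side is $E$ extended by $\theta-\lambda/2$ at each end. The ends cannot overlap, because the arc lies in an open hemisphere. Thus, the first length grows by at least $2\theta-\lambda$, and the total gain is again at least $2\theta$. ∎

*Proof of Theorem 1.* Suppose that the attainable orientations lie in a ball of radius $r<\pi$. Then $K([0,L])$ lies in the union of two disjoint antipodal closed caps of spherical radius $r/2$. Being connected, it lies in one of them.

Let $0<\varepsilon<\pi-r$. Choose a step function $\tilde c$, with unit values $c_j$ on consecutive intervals of lengths $l_j$, such that $a\int_0^L|c-\tilde c|<\varepsilon$. The reachable sets for $\tilde c$ at the ends of these intervals are

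$$
X_0=\{1\},\qquad X_j=\{e^{\tau c_j}:|\tau|\le al_j/2\}\,X_{j-1}.
$$

They increase with $j$, and by (A.1) the last one lies in a cap of spherical radius $(r+\varepsilon)/2$. Proposition 2 and (4) give

$$
-\pi^2+\pi aL\le 2\pi(r+\varepsilon)-\pi^2 .
$$

Letting $\varepsilon\to0$ yields $r\ge aL/2$. The second assertion follows by compactness. ∎

**Remark 3.** The proof uses only that $c$ is a measurable unit vector. Therefore, $Q_0$ may be any planned motion, with any nominal spin, and $\alpha$ may be an error in that spin. Under errors bounded by $a$, every open-loop plan of length $L$ has worst-case orientation error at least $\min\{aL/2,\pi\}$.

We now turn to the length needed to attain all orientations.

**Theorem 2.** *Every non-resonant periodic path satisfies*

$$
\lim_{a\to0}aL^*(a)\ge2\pi .
$$

*Every periodic path, resonant or not, satisfies $\lim_{a\to0}aL^*(a)\ge1.84\pi$.*

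By (3), there is a direction in which the averaged angular velocity is at most $1/2$. This alone does not prove the theorem, because rotations about other axes can combine into a rotation about that direction. In Example 2.1, the velocity about $n$ is zero and yet $\Lambda$ is finite. We therefore test the half-turns about all axes together.

*Proof.* Put $W=(\Lambda/\pi)Z$. By Proposition 1, for each unit vector $p$ there is a control $v(\cdot)\in Z$ with $q(\Lambda)=\pm p$, which represents the half-turn about $p$.

First, compare this motion with the constant velocity $\mp\pi p/\Lambda$, whose endpoint is $\mp p$. Since $d(p,-p)=2\pi$, inequality (A.1) gives $\int_0^\Lambda|v\pm\pi p/\Lambda|\ge2\pi$. As $W=-W$, we obtain

$$
\max_{v\in W}|v+p|\ge2\qquad\text{for every }p\in S^2. \tag{7}
$$

Next, given a unit vector $n$, take $p\perp n$ and compare with the velocity $(v\cdot n)n$. Its endpoint lies in the span of $1$ and $n$, so its $d$-distance from $\pm p$ is $\pi$. Hence,

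$$
\max_{v\in W}|v\times n|\ge1\qquad\text{for every }n\in S^2. \tag{8}
$$

Proposition 3 in Appendix C shows that (7) and (8) imply $w(W)\ge1$ if $W$ is a set of revolution, and $w(W)\ge0.92$ in general. By (3), $w(W)=\Lambda/(2\pi)$, and both assertions follow. ∎

Finally, we show that nearly straight paths approach both sharp bounds.

**Theorem 3.** *Let $R_o>0$ and $0<\varepsilon<1/2$. There is a periodic piecewise linear function $f$, with $|f|\le\varepsilon$ and $|f'|\le\varepsilon$, whose graph is a non-resonant path with the following properties:*

1. *$\Lambda\le 2\pi/(1-2\varepsilon)$.*
2. *For each fixed $T>0$ and all sufficiently small $a$, every orientation attainable at length $L=T/a$ is within an angle $(\frac12+2\varepsilon)aL$ of $Q_0(L)$.*

*Thus, neither $1/2$ in Theorem 1 nor $2\pi$ in Theorem 2 can be increased.*

*Proof.* Call a finite polygonal graph over the $e_1$-axis a *transition* if it starts and ends on that axis and satisfies the two bounds on $f$. The pure-rolling rotations of transitions form a semigroup. Its closure is a subgroup of the compact group $SO(3)$, and it contains all rotations about $e_2$.

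The only proper closed subgroups containing these rotations preserve the line of $e_2$. Their quaternions lie in $\operatorname{span}(1,e_2)\cup\operatorname{span}(e_1,e_3)$. Consider a transition made of two segments of small length $l$ at small angles $\eta$ and $-\eta$. Its quaternion has nonzero real part and $e_3$-component $\sin^2(l/2R_o)\sin2\eta\ne0$. Hence, the rotations of transitions are dense in $SO(3)$.

A straight run of length $2\pi R_ok$, with $k$ a positive integer, returns $Q_0$ to its starting value. Along this run, the mean of $|c\cdot x|$ is $\frac2\pi|x\times n|$, where $n=Q_0^Te_2$. For unit $x$, the mean of $|x\times n|$ over $n\in S^2$ is $\pi/4$. We can therefore choose unit vectors $n_1,\dots,n_m$ such that

$$
\Big|\frac1m\sum_{j=1}^m\frac2\pi|x\times n_j|-\frac12\Big|<\frac\varepsilon2\qquad\text{for all }x\in S^2 .
$$

We now build one period. For each $j$, use a transition to bring $Q_0^Te_2$ within $\varepsilon/4$ of $n_j$, and then make a straight run of length $2\pi R_ok$. After the last run, use a transition to bring $Q_0$ close to $I$, and finish with a short straight segment. The real part of the quaternion of $M$ is a nonconstant sinusoid in the length of this segment. We choose that length so that $M$ has infinite order.

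The transitions and $M$ do not depend on $k$. For large $k$, the mean of $|c\cdot x|$ over the period is within $\varepsilon$ of $1/2$ for every unit $x$. Later periods give rotated copies of $c$, so $|h-\frac12|\le\varepsilon$ on $S^2$.

Thus, $Z$ contains the ball of radius $\frac12-\varepsilon$, and Proposition 1 gives property 1. Also, $Z$ lies in the ball of radius $\frac12+\varepsilon$, so $\mathcal K(T)$ lies within $d$-distance $(\frac12+\varepsilon)T$ of $1$. Property 2 follows from (B.2). ∎

**Remark 4.** A weaker length bound holds for every path and every $a$. Suppose that all orientations are attainable at length $L$. By averaging over $S^2$, choose a unit $p$ with $\int_0^L|c\cdot p|\le L/2$. For a spin that reaches $\pm p$, inequality (A.1) and the Cauchy–Schwarz inequality give

$$
4\pi^2\le L\int_0^L\Big|\alpha c\pm\frac{\pi p}{L}\Big|^2ds\le(aL)^2+\pi aL+\pi^2 .
$$

Therefore, $aL^*(a)\ge\frac{\sqrt{13}-1}{2}\pi>1.30\pi$.

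## 4. Conclusion

In this paper, we quantified the orientation control that a bounded spin provides on an assigned plane path. First, every path was shown to allow a reorientation of at least $\min\{aL/2,\pi\}$. Next, full orientation control on a non-resonant periodic path was shown to require a length of at least $(2\pi-o(1))/a$. Then, nearly straight paths were constructed to show that both constants are optimal. These limits do not depend on how the inputs are parametrized. Whether the constant $2\pi$ also holds for resonant periodic paths, or for arbitrary paths, remains open.

## Appendix A. Quaternion Preliminaries

The unit quaternions $\pm e^{\theta n/2}$ represent the rotation by $\theta$ about the unit vector $n$. The distance $d$ is invariant under left and right multiplication. Hence, the distance between two products is at most the sum of the distances between their factors.

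Suppose that $q'=\frac12vq$ and $r'=\frac12br$ with $q(0)=r(0)=1$. Then $(r^{-1}q)'=\frac12r^{-1}(v-b)q$ has norm $\frac12|v-b|$, so

$$
d(q(T),r(T))\le\int_0^T|v-b| . \tag{A.1}
$$

If $\int_0^T|v|\le\kappa\le1$, both $q(T)$ and $\exp(\frac12\int_0^Tv)$ equal $1+\frac12\int_0^Tv+O(\kappa^2)$. Therefore, with an absolute constant $C$,

$$
d\Big(q(T),\exp\big(\tfrac12\textstyle\int_0^Tv\big)\Big)\le C\kappa^2 . \tag{A.2}
$$

## Appendix B. Averaging Along a Periodic Path

We prove Proposition 1 here. We have $c(s+jL_0)\cdot x=c(s)\cdot M^jx$, and the powers of $M$ are equidistributed in their closure. Hence, $\frac1N\int_s^{s+N}|c\cdot x|$ converges to an $M$-invariant function $h(x)$. These averages are 1-Lipschitz in $x$, so the convergence is uniform on $S^2$. It is also uniform in $s$, because a shift by a period only rotates $x$ and incomplete periods contribute $O(L_0/N)$.

These averages are the support functions of the symmetric compact convex sets

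$$
Z_{s,N}=\Big\{\frac1N\int_s^{s+N}uc\ :\ |u|\le1\Big\}.
$$

Thus, $h$ is the support function of a symmetric compact convex set $Z$ in the unit ball. If $h(x)=0$, then $c\cdot x\equiv0$. Hence, $c$ lies in the span $V$ of $Z$, and $\dim V\ge2$ because $c$ is a nonconstant continuous unit vector. As $Z$ is a neighbourhood of $0$ in $V$, for every $\varepsilon\in(0,1)$ and all large $N$,

$$
(1-\varepsilon)Z\subset Z_{s,N}\subset(1+\varepsilon)Z\qquad\text{for all }s. \tag{B.1}
$$

Divide an interval of length $T/a$ into $m=\lceil a^{-1/2}\rceil$ equal blocks. Both $m$ and the block length $N$ tend to infinity as $a\to0$. By (A.2), an endpoint of (2) is within $CT^2/m$ of the ordered product of the factors $\exp(Tv_j/2m)$. Here $v_j$ is the mean of $\alpha c/a$ on block $j$, and it can be any point of the corresponding set $Z_{s,N}$. The same statement holds for the averaged model, with $v_j\in Z$. By (B.1) and (A.1),

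$$
K([s,s+T/a])\longrightarrow\mathcal K(T)\qquad(a\to0) \tag{B.2}
$$

in the Hausdorff distance, uniformly in $s$.

Choose orthonormal $x,y\in V$ and $r>0$ with $rx,ry\in Z$. Euler angles about $x,y,x$ show that $\mathcal K(T)$ projects onto $SO(3)$ for large $T$. The sets $\mathcal K(T)$ are compact, increasing and continuous in $T$, so there is a least such time $T_0$. By (B.2), $\liminf aL^*(a)\ge T_0$.

For the reverse inequality, fix $\tau>0$ and divide $J=[T_0/a,(T_0+\tau)/a]$ into three equal intervals, each split into blocks as above. For small $a$, (B.1) provides admissible spins $\alpha_1,\alpha_2,\alpha_3$ on these intervals with block means $rx/2$, $ry/2$ and $rx/2$. Apply the spins $\lambda_i\alpha_i$, where $\lambda\in[0,1]^3$. The endpoint is continuous in $\lambda$ and, as $a\to0$, converges uniformly to

$$
e^{\kappa\lambda_3x}e^{\kappa\lambda_2y}e^{\kappa\lambda_1x},\qquad \kappa=r\tau/12 .
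$$

This Euler-angle map is a local diffeomorphism wherever $\sin2\kappa\lambda_2\ne0$. By stability of the Brouwer degree, $K(J)$ contains a fixed open ball for all small $a$.

By (B.2), the projection of $K([0,T_0/a])$ becomes arbitrarily dense in $SO(3)$. Therefore, the product $K(J)K([0,T_0/a])$ projects onto $SO(3)$ for small $a$. This gives $\limsup aL^*(a)\le T_0+\tau$, and $\tau$ is arbitrary. ∎

## Appendix C. The Mean Width of the Averaged Velocity Set

**Proposition 3.** *Let $W=-W$ be a compact convex set satisfying (7) and (8). Then $w(W)\ge0.92$. If $W$ is invariant under all rotations about an axis, then $w(W)\ge1$.*

*Proof.* We may enlarge $W$ by a factor arbitrarily close to $1$. Thus, we assume that (7) is strict.

*Sets of revolution.* Let $n$ be the axis and let $e\perp n$ be a unit vector. Put $u(\theta)=n\cos\theta+e\sin\theta$, and let $H(\theta)$ be the support function of $W$ at $u(\theta)$. We must show that

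$$
\int_0^{\pi/2}(H(\theta)-1)\sin\theta\,d\theta\ge0. \tag{C.1}
$$

For $\theta\in[0,\pi/2]$, take $v\in W$ with $|v+u(\theta)|>2$. By symmetry, we can replace $v$ by $|v\cdot n|n+|v\times n|e$. Hence, we may write $v=\rho u(\psi)$ with $\psi\in[0,\pi/2]$ and

$$
\rho^2+2\rho\cos\xi>3,\qquad \xi=|\theta-\psi|\le\pi/2 .
$$

The left side increases with $\rho$. At $\rho=1+\xi^2/4$, the bound $\cos\xi\le1-\xi^2/2+\xi^4/24$ shows that it is at most $3-\xi^4(5-\xi^2)/48\le3$. Consequently, $\theta$ lies in the open interval with centre $\psi$ and radius $\beta=2\sqrt{\rho-1}$.

Choose a minimal finite cover of $[0,\pi/2]$ by such intervals, with centres $\psi_1<\dots<\psi_N$ and radii $\beta_j$. No interval contains another, so their left endpoints and their right endpoints increase with $j$. It follows that the first contains $0$, the last contains $\pi/2$, and consecutive intervals meet. Also, (8), symmetry and convexity give $e\in W$, so we add $\psi_{N+1}=\pi/2$ and $\beta_{N+1}=0$. We now have

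$$
\psi_1\le\beta_1,\qquad \psi_{j+1}-\psi_j\le\beta_j+\beta_{j+1},\qquad
H(\theta)\ge\Big(1+\frac{\beta_j^2}4\Big)\cos(\theta-\psi_j). \tag{C.2}
$$

The points $\psi_j$ divide $[0,\pi/2]$ into intervals. We show that each contributes a nonnegative amount to (C.1). Write its length as $2m$, where $0<m\le\pi/4$, and put $k=m\cot m$. The power series of $1-m\cot m$ has nonnegative coefficients and starts at $m^2$. Evaluating at $\pi/4$ therefore gives

$$
1-k\le0.35\,m^2,\qquad k\ge\pi/4>2/3. \tag{C.3}
$$

On $[0,\psi_1]$, (C.2) bounds the contribution below by

$$
(1+m^2)\,m\sin2m-2\sin^2m=2\sin^2m\,\big((1+m^2)k-1\big).
$$

This is nonnegative, because $(1+m^2)(1-0.35m^2)\ge1$.

On $[\psi_j,\psi_{j+1}]$, the weight is the nonnegative combination

$$
\sin\theta=\frac{\sin\psi_{j+1}\,\sin(\theta-\psi_j)+\sin\psi_j\,\sin(\psi_{j+1}-\theta)}{\sin2m}.
$$

The two terms are treated in the same way, so we consider the weight $\sin(\theta-\psi_j)$. We apply (C.2) with index $j$ on the first half of the interval and with index $j+1$ on the second half. Since

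$$
\int_0^m\cos t\sin t\,dt=\frac{\sin^2m}{2},\qquad
\int_m^{2m}\cos(2m-t)\sin t\,dt=\frac{\sin^2m}{2}(1+2k),
$$

we obtain

$$
\int_{\psi_j}^{\psi_{j+1}}(H-1)\sin(\theta-\psi_j)\,d\theta\ge
\frac{\sin^2m}{2}\left[\frac{\beta_j^2+(1+2k)\beta_{j+1}^2}{4}-2(1-k)\right].
$$

Because $\beta_j+\beta_{j+1}\ge2m$, the Cauchy–Schwarz inequality and (C.3) give

$$
\frac{\beta_j^2+(1+2k)\beta_{j+1}^2}{4}\ge m^2\,\frac{1+2k}{2+2k}\ge0.7\,m^2\ge2(1-k).
$$

This proves (C.1).

*General sets.* Let $v_0\in W$ have maximal norm $\rho_0$. By (8), some $v_1\in W$ is at distance at least $1$ from the line of $v_0$. The parallelogram with vertices $\pm v_0,\pm v_1$ has perimeter at least $4\sqrt{\rho_0^2+1}$. For a planar convex set in $\mathbb R^3$, Cauchy's formula says that $w$ is one eighth of the perimeter. Hence, if $\rho_0\ge1.55$,

$$
w(W)\ge\tfrac12\sqrt{\rho_0^2+1}>0.92 .
$$

Suppose now that $\rho_0<1.55$. By (7) and compactness, finitely many caps $\{p:|v_j+p|>2\}$, with $v_j\in W$ and $\rho_j=|v_j|>1$, cover $S^2$. Their centres are $v_j/\rho_j$, and their radii $\beta_j$ satisfy $\cos\beta_j=(3-\rho_j^2)/(2\rho_j)$.

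We use the standard additively weighted Voronoi partition. Assign each $p$ to the least index $j$ that minimizes $\angle(p,v_j)-\beta_j$. Each cell lies in its cap. By the triangle inequality, each nonempty cell is star-shaped about the centre of its cap. Along a ray of length $t\le\beta_j$ from that centre, the mean of $v_j\cdot p$ with respect to the area element is

$$
\rho_j\,\frac{1+\cos t}{2}\ge\rho_j\,\frac{1+\cos\beta_j}{2}=1-\frac{(\rho_j-1)^2}{4}>0.92 .
$$

The support function of $W$ at $p$ is at least $v_j\cdot p$. Integrating over all rays and cells gives $w(W)\ge0.92$. ∎
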